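# Sharp stepsizes and minimal connectivity for distributed support-vector-machines over balanced digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time gradient-tracking dynamics used by Doostmohammadian, Aghasi, Charalambous, and Khan to train a support-vector-machine (SVM) over switching weight-balanced digraphs. For $n$ agents with convex $\gamma$-smooth costs, mixing time $\tau$, and weighted degrees at most $d\le\infty$, we prove convergence for all stepsizes up to $1/(32\gamma\tau\min\{n,1+\sqrt{d\tau}\})$. This is optimal up to an absolute constant whenever $n\ge8$ and $d\tau\ge16$. For SVM costs, we also give a constant stepsize that is independent of the network carrying the classifiers. With it, the agents learn the classifier if and only if every cut of that network has infinite total weight. Both results follow from a bound on the path length of balanced consensus dynamics.

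## I. Introduction

In distributed SVM (D-SVM), agents holding different samples compute the classifier of the pooled data without exchanging the samples. Gradient tracking does this with a constant stepsize $\alpha$: each agent averages its classifier with those of its neighbors and descends along a running estimate of the mean gradient. We ask how large $\alpha$ can be, and how little communication suffices, when the network changes.

Doostmohammadian et al. [1] state that the continuous-time (CT) dynamics converges for small $\alpha$ over weight-balanced digraphs that are strongly connected at all times and have weighted degrees below one. Their bound on $\alpha$ is exponentially small in $nm$, where $m$ is the dimension of the classifier. Their proof bounds the quadratic form of a non-normal matrix by its eigenvalues, which is not valid in general, and we do not use it. Ref. [2] states the larger range $\alpha<|\mathrm{Re}\,\lambda_2|/\gamma$, with $\lambda_2$ the second Laplacian eigenvalue; Section VI gives a counterexample. Other CT results treat fixed undirected graphs [3], or a different dynamics with strongly convex costs [4]. In discrete time (DT), linear convergence over time-varying graphs is proved in [5]. The recent analysis [6], for arbitrary doubly stochastic weights, allows stepsizes of order $1/(\gamma\tau^2)$, with $\tau$ the Euclidean mixing time. The finer spectral estimates of [7] require a fixed diagonalizable matrix.

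In this paper, we keep the dynamics of [1] and strengthen its convergence theorem in two directions. First, we determine the order of the largest safe stepsize jointly in $n$, $\tau$, and $d$ (Theorems 1 and 3). For fixed $n$ it is *linear* in $1/\tau$. For instance, if each cut receives weight $\eta$ in every window of length $B$, the threshold is $\Theta(\eta/(\gamma n^3B))$, whereas the quadratic bound gives order $\eta^2/(\gamma n^4B^2)$. We need no strict convexity, instantaneous connectivity, dwell time, or upper bound on the weights. Second, we show that if the gradient estimates mix regularly, the classifiers may be exchanged arbitrarily rarely without reducing the stepsize. The resulting connectivity condition is necessary and sufficient (Theorem 2).

The idea is to bound the distance that the agents travel. Finiteness of this distance in cut-balanced consensus is due to Hendrickx and Tsitsiklis [8], who use weighted sums of the sorted states. Chazelle's $s$-energy [9] is a related quantity. We use a potential of the same kind to obtain a bound linear in $n$ for balanced weights, and insert it in a small-gain argument in the spirit of [5].

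Section II proves the graph estimates and Section III states the problem. Section IV gives the dynamics, whose convergence is proved in Section V. Section VI shows that the bounds are tight, and Section VII concludes.

## II. Preliminaries on Algebraic Graph Theory

A *balanced network* on $n\ge2$ nodes is a matrix $W(t)=\{w_{ij}(t)\}$, $t\ge0$, with nonnegative locally integrable entries, zero diagonal, and $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Its Laplacian is $\overline W=W-\mathrm{diag}(W\mathbf 1)$. The transition matrix $\Phi_W(t,s)$, $t\ge s$, of $\dot v=\overline Wv$ is doubly stochastic.

A *cut* is a nonempty proper subset $S$ of the nodes. Its weight is $w_S=\sum_{i\in S,j\notin S}w_{ij}$, and balance gives $w_S=w_{S^c}$. Following [10], $W$ has *infinite flow* if $\int_0^\infty w_S\,dt=\infty$ for every cut.

Matrices of size $n$ act blockwise on $v=[v_1;\dots;v_n]$, $v_i\in\mathbb R^m$. With $|\cdot|$ the Euclidean norm and $p\in\{1,2\}$, put
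$$\bar v=\frac1n\sum_iv_i,\qquad \|v\|_p=\Big(\frac1n\sum_i|v_i|^p\Big)^{1/p},\qquad [v]_p=\|v-\mathbf 1\otimes\bar v\|_p .$$
Then $|\bar v|\le\|v\|_1\le\|v\|_2\le\sqrt n\|v\|_1$ and $[v]_p\le2\|v\|_p$. Doubly stochastic matrices increase neither $\|\cdot\|_p$ nor $[\cdot]_p$. We say that $W$ *mixes in time* $\tau$ if
$$[\Phi_W(t+\tau,t)v]_1\le\tfrac14[v]_1\qquad\text{for all }t\ge0,\ v\in\mathbb R^n. \tag{1}$$

It suffices to prove the estimates of this section for $m=1$. For $p=1$, this is because $|u|$ is a fixed multiple of the average of $|\theta^\top u|$ over unit vectors $\theta$. For $p=2$, the arguments apply unchanged or coordinatewise.

For $v\in\mathbb R^n$ define Gini's seminorm $G(v)=\sum_{i<j}|v_i-v_j|$. The triangle inequality gives
$$\tfrac{n^2}2[v]_1\le G(v)\le n(n-1)[v]_1. \tag{2}$$
Sorting the entries of $v$ gives nested cuts $S_k$ and numbers $\theta_k\ge0$ such that
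$$v=c\mathbf 1+\sum_k\theta_k\mathbf 1_{S_k},\qquad |v_i-v_j|=\sum_k\theta_k|\mathbf 1_{S_k}(i)-\mathbf 1_{S_k}(j)|. \tag{3}$$

**Lemma 1.** *If $P$ is doubly stochastic with all $p_{ii}\ge\frac12$, then*
$$G(Pv)+\sum_{i,j}p_{ij}|v_i-v_j|\le G(v).$$

*Proof.* By (3) and the subadditivity of $G$, we may take $v=\mathbf 1_S$. Let $k=|S|$. Write $(Pv)_i=1-r_i$ for $i\in S$ and $(Pv)_i=r_i$ for $i\notin S$. Then $0\le r_i\le\frac12$, and the $r_i$ sum to $r=\sum_{i\in S,j\notin S}p_{ij}$ on each side of the cut.

The pairs separated by the cut contribute $\sum_{i\in S,j\notin S}(1-r_i-r_j)=k(n-k)-nr$ to $G(Pv)$. Since $|r_i-r_j|\le r_i+r_j$, the other pairs contribute at most $(k-1)r+(n-k-1)r$. Hence $G(Pv)\le G(v)-2r$, and $2r=\sum_{i,j}p_{ij}|v_i-v_j|$. ∎

This gives a path-length bound that depends on neither the weights nor the time horizon.

**Lemma 2.** *Let $W$ be balanced and $\dot v=\overline Wv+u$ on $[s,t]$, with $u$ integrable and $\bar u=0$. Then*
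$$\int_s^t\|\dot v\|_p\le K_p\Big([v(s)]_p+\int_s^t\|u\|_p\Big).$$
*Here $K_1=n$, and $K_2=1+\sqrt{d(t-s)}$ if the row sums of $W$ are at most $d$.*

*Proof.* First let $u=0$. For almost every $r$ we have $v(r+h)=(I+h\overline W(r))v(r)+o(h)$, and Lemma 1 applies to $I+h\overline W(r)$ for small $h>0$. Thus
$$\frac{d}{dr}G(v)\le-\sum_{i,j}w_{ij}|v_i-v_j|\le-\sum_i|\dot v_i|. \tag{4}$$
By (2), $\int\|\dot v\|_1\le(n-1)[v(s)]_1$.

Balance also gives $\frac d{dr}[v]_2^2=-\frac1n\sum_{i,j}w_{ij}|v_i-v_j|^2$, while $|\dot v_i|^2\le d\sum_jw_{ij}|v_i-v_j|^2$. Therefore $\int\|\dot v\|_2^2\le d[v(s)]_2^2$. Using Cauchy–Schwarz for $p=2$, we obtain in both cases
$$\int_s^t\|\overline W(r)\Phi_W(r,s)v(s)\|_p\,dr\le(K_p-1)[v(s)]_p.$$

For general $u$, apply this to each term of $v(r)=\Phi_W(r,s)v(s)+\int_s^r\Phi_W(r,r')u(r')\,dr'$ and use Tonelli's theorem. This yields $\int\|\overline Wv\|_p\le(K_p-1)([v(s)]_p+\int\|u\|_p)$. Adding $\int\|u\|_p$ finishes the proof. ∎

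The next lemma relates mixing to connectivity. Part (ii) is an $\ell_1$ version of the averaging bound of [11], and part (iii) also follows from [8].

**Lemma 3.** *Let $W$ be balanced.*

*(i) If $W$ mixes in time $\tau$, then $[\Phi_W(t+\tau,t)v]_p\le\frac12[v]_p$ for $p=1,2$.*

*(ii) If $\int_t^{t+B}w_S\ge\eta$ for all $t$ and all cuts, where $0<\eta\le1$, then $W$ mixes in time $n^2B/\eta$.*

*(iii) If $W$ has infinite flow, then $[\Phi_W(t,s)v]_1\to0$ as $t\to\infty$, for all $s$ and $v$.*

*Proof.* Put $\Phi=\Phi_W(t+\tau,t)$. If $v\perp\mathbf 1$ and $\Phi^\top\Phi v=\lambda v$, then $\lambda\|v\|_1\le\|\Phi v\|_1\le\frac14\|v\|_1$. This proves (i).

Next consider an interval on which every cut has total weight at least $\eta$. Start the flow at $\mathbf 1_S$, and let $\delta$ be the decrease of $G$ over the interval. By (4), the nodes travel a total distance of at most $\delta$. Hence $v_i-v_j\ge1-\delta$ throughout, for $i\in S$ and $j\notin S$. Using (4) again, $\delta\ge2\eta(1-\delta)$, so $\delta\ge2\eta/3$. Since $G(\mathbf 1_S)\le n^2/4$, the interval contracts $G$ by the factor $1-8\eta/(3n^2)$. By (3), the same holds for every initial vector.

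For (ii), use $\lfloor n^2/\eta\rfloor\ge4n^2/(5\eta)$ consecutive windows. They contract $G$ by $e^{-32/15}<\frac18$, and (2) gives (1). For (iii), there are infinitely many consecutive intervals with $\eta=1$. ∎

## III. Problem Statement

The agents minimize $f(x)=\frac1n\sum_if_i(x)$ over $x\in\mathbb R^m$, and only agent $i$ knows $f_i$.

**Assumption 1.** Each $f_i$ is convex with $\gamma$-Lipschitz gradient, and $f$ attains its minimum $f^*$.

In the D-SVM problem of [1], $x=[\omega;\nu]$ consists of a normal vector and a bias. Agent $i$ holds samples $\chi^i_j$ with labels $l^i_j=\pm1$, $j=1,\dots,N_i$. For a feature map $\phi$, put $b_{ij}=l^i_j[\phi(\chi^i_j);1]$, and let $\Pi$ be the orthogonal projector onto the $\omega$-coordinates. Given $C,\mu>0$, the *SVM costs* are
$$f_i(x)=|\Pi x|^2+\frac C\mu\sum_{j=1}^{N_i}\log\big(1+e^{\mu(1-b_{ij}^\top x)}\big). \tag{5}$$
We assume that both labels occur in the pooled data. The Hessians at arbitrary points $x_i$ are
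$$H_i=2\Pi+\sum_jc_{ij}b_{ij}b_{ij}^\top,\qquad 0<c_{ij}\le C\mu/4.$$
For these costs we set $R=\max|b_{ij}|\ge1$ and $\gamma=2+\frac14C\mu R^2\max_iN_i$.

The bias is not regularized, so (5) is not strongly convex. Inequality (6) below replaces strong convexity.

**Lemma 4.** *For the SVM costs and any shifts $\xi_i$, the function $x\mapsto\sum_if_i(x+\xi_i)$ is coercive with positive definite Hessian. In particular, Assumption 1 holds with a unique minimizer. Moreover, with $\bar H=\frac1n\sum_iH_i$ and $h(v)=\frac1n\sum_{i,j}c_{ij}|b_{ij}^\top v|$,*
$$h(v)\,|v|\le(1+\sqrt\gamma)\,v^\top\bar Hv\qquad\text{for all }v\in\mathbb R^m. \tag{6}$$

*Proof.* On a sublevel set $\omega$ is bounded, and one sample of each label then bounds $\nu$ from both sides. The last entry of each $b=b_{ij}$ is $\pm1$, so $|v|\le|b^\top v|+2R|\Pi v|$. This gives positive definiteness, and also
$$|b^\top v|\,|v|\le(1+\sqrt\gamma)(b^\top v)^2+R^2|\Pi v|^2/\sqrt\gamma .$$
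Multiply by $c_{ij}/n$, sum, and use $R^2\sum_jc_{ij}\le\gamma$. ∎

## IV. The Algorithm: Dynamics and Auxiliary Results

Let $W$ and $A$ be balanced networks, not necessarily with the same links, and put $g_i=\nabla f_i(x_i)$. The dynamics of [1] is
$$\dot x=\overline Wx-\alpha y,\qquad \dot y=\overline Ay+\dot g. \tag{7}$$
In the variables $(x,y-g)$ the vector field is globally Lipschitz with a locally integrable constant. Hence a unique absolutely continuous solution on $[0,\infty)$ passes through any state at any time. Differential relations are understood almost everywhere.

The sum $\sum_i(y_i-g_i)$ is conserved. We call a state *admissible* if this sum is zero, as it is for $y=g$. Admissibility is necessary for convergence to an optimal state with $y=0$. In particular, the choice $y(0)=0$ in [1] requires $\sum_ig_i(0)=0$.

For admissible solutions, with $e=x-\mathbf 1\otimes\bar x$,
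$$\dot{\bar x}=-\alpha\bar y,\qquad \dot e=\overline We-\alpha(y-\mathbf 1\otimes\bar y),\qquad \bar y=\bar g,\qquad|\bar y-\nabla f(\bar x)|\le\gamma[x]_1. \tag{8}$$

**Assumption 2.** Both $W$ and $A$ mix in time $\tau$, and the row sums of $W$ are at most $d\in(0,\infty]$.

We consider the stepsizes
$$0<\alpha\le\frac1{32\gamma\tau K},\qquad K=\min\{n,\,1+\sqrt{d\tau}\}. \tag{9}$$
Take $p=1$ if $K=n$ and $p=2$ otherwise, and drop the subscript $p$. On $I_k=[k\tau,(k+1)\tau]$ define
$$X_k=[x(k\tau)],\qquad Y_k=\alpha\tau[y(k\tau)],\qquad Z_k=X_k+4Y_k,\qquad \ell_k=\alpha\int_{I_k}|\bar y|.$$

**Lemma 5.** *Under Assumptions 1–2 and (9), every admissible solution satisfies*
$$Z_{k+1}^2\le\tfrac56Z_k^2+\tfrac23\ell_k^2,\qquad \max\{[x(t)],\alpha\tau[y(t)]\}^2\le2Z_k^2+\ell_k^2\quad(t\in I_k).$$

*Proof.* Put $U_k=\alpha\int_{I_k}[y]$ and $T_k=2\alpha\tau\int_{I_k}\|\dot g\|$. Variation of constants and Lemma 3(i) give, for $t\in I_k$,
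$$\begin{aligned}[x(t)]&\le X_k+U_k,& X_{k+1}&\le\tfrac12X_k+U_k,\\ \alpha\tau[y(t)]&\le Y_k+T_k,& Y_{k+1}&\le\tfrac12Y_k+T_k.\end{aligned}$$
In particular, $U_k\le Y_k+T_k$.

Since $\|\dot g\|\le\gamma(\|\dot e\|+\alpha|\bar y|)$, Lemma 2 applied to $e$ yields
$$T_k\le2\alpha\tau\gamma\big(K(X_k+U_k)+\ell_k\big)\le\tfrac1{16}(X_k+Y_k+T_k+\ell_k).$$
Hence $T_k\le(X_k+Y_k+\ell_k)/15$, and
$$Z_{k+1}\le\tfrac12X_k+3Y_k+5T_k\le\tfrac56Z_k+\tfrac16(2\ell_k).$$
Convexity of the square gives the first claim. Both $[x(t)]$ and $\alpha\tau[y(t)]$ are at most $X_k+Y_k+T_k\le(16Z_k+\ell_k)/15$. The square of this is at most $\frac{17}{225}(16Z_k^2+\ell_k^2)$, which gives the second claim. ∎

## V. Proof of Convergence

We first treat the case where both networks mix, and then remove the mixing assumption on $W$. Let $\Delta(t)=f(\bar x(t))-f^*$ and define the Lyapunov sequence
$$E_k=\Delta(k\tau)+\gamma Z_k^2.$$

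**Theorem 1.** *Let Assumptions 1–2 and (9) hold. From every admissible initial state, (7) converges to $[\mathbf 1\otimes x^*;0]$ for some minimizer $x^*$ of $f$, and $f(x_i(t))-f^*=o(1/t)$ for each $i$. If also $|\nabla f(\bar x)|^2\ge2\sigma\Delta$ along the solution, for some $\sigma\in(0,\gamma]$, then*
$$\Delta(t)+\gamma[x(t)]^2\le4E_0\,e^{-\alpha\sigma t/2}. \tag{10}$$
*For the SVM costs, every admissible solution has such a $\sigma$.*

*Proof.* Expanding $|\nabla f(\bar x)-\bar y|^2$ and using (8),
$$\dot\Delta=-\alpha\nabla f(\bar x)^\top\bar y\le-\tfrac\alpha2|\nabla f(\bar x)|^2-\tfrac\alpha3|\bar y|^2+\tfrac{\alpha\gamma^2}2[x]^2. \tag{11}$$
Put $D_k=\alpha\int_{I_k}|\bar y|^2$ and $\rho_k=\frac{\alpha\gamma^2}2\int_{I_k}[x]^2$. Since $\alpha\gamma\tau\le\frac1{32}$, Cauchy–Schwarz and Lemma 5 give
$$\gamma\ell_k^2\le\tfrac1{32}D_k,\qquad\rho_k\le\tfrac\gamma{64}(2Z_k^2+\ell_k^2).$$
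Integrating (11) and adding $\gamma$ times the recursion of Lemma 5, we obtain
$$E_{k+1}\le E_k-\frac\alpha2\int_{I_k}|\nabla f(\bar x)|^2-\frac{D_k}4-\frac{\gamma Z_k^2}8. \tag{12}$$
Thus $D_k$, $Z_k^2$, $\ell_k^2$, and $\rho_k$ are summable. By Lemma 5, $[x]\to0$, $[y]\to0$, and $\int_0^\infty[x]_2^2<\infty$. Also $D_k\le4E_k$, so
$$\Delta(t)+\gamma[x(t)]^2\le\Delta(k\tau)+\tfrac{65}{64}\gamma(2Z_k^2+\ell_k^2)\le3E_k\qquad(t\in I_k). \tag{13}$$

Let $x^\circ$ be any minimizer. Convexity and smoothness give $g_i^\top(\bar x-x^\circ)\ge f_i(\bar x)-f_i(x^\circ)-\frac\gamma2|e_i|^2$. Therefore
$$\frac d{dt}|\bar x-x^\circ|^2\le-2\alpha\Delta+\alpha\gamma[x]_2^2. \tag{14}$$
It follows that $|\bar x-x^\circ|$ has a finite limit and that $\int_0^\infty\Delta<\infty$. By (11),
$$\Delta((k+1)\tau)\le\frac1\tau\int_{I_k}\Delta+\rho_k. \tag{15}$$
Hence $E_k$ is summable. It is also nonincreasing, so $E_k=o(1/k)$. Since $f(x_i)-f^*\le2\Delta+\gamma|e_i|^2$, (13) gives the $o(1/t)$ rate.

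The bounded curve $\bar x$ has a cluster point $x^*$, which is a minimizer. Taking $x^\circ=x^*$ shows that $\bar x\to x^*$. Then $\bar y\to0$ by (8).

Under the additional hypothesis, (15) gives
$$\frac\alpha2\int_{I_k}|\nabla f(\bar x)|^2\ge\alpha\tau\sigma\,(E_{k+1}-\gamma Z_{k+1}^2-\rho_k)\ge\alpha\tau\sigma E_{k+1}-\frac\gamma{32}(Z_k^2+\ell_k^2).$$
The last two terms of (12) absorb the final term here. Thus $(1+\alpha\tau\sigma)E_{k+1}\le E_k$, and (10) follows from (13) and $\alpha\tau\sigma\le\frac1{32}$.

For the SVM costs, Lemma 4 makes $f$ strongly convex on a closed ball containing the curve $\bar x$. This supplies $\sigma$. ∎

**Remark 1.** When $p=2$, the proof uses mixing only through the Euclidean contraction in Lemma 3(i). The bound $\alpha\le1/(32\gamma\tau(1+\sqrt{d\tau}))$ therefore also holds with the Euclidean mixing time.

We next express the bound through the usual measures of connectivity. Case (c) is the network model of [1].

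**Corollary 1.** *Under Assumption 1, the conclusions of Theorem 1 hold, with $p=1$, in each of the following cases. Each hypothesis concerns both balanced networks at all times.*

*(a) Every cut has total weight at least $\eta\in(0,1]$ in every window of length $B$, and $\alpha\le\eta/(32\gamma n^3B)$.*

*(b) The symmetrized graphs have algebraic connectivity at least $\lambda>0$, and $\alpha\le\lambda/(32\gamma n\log(4\sqrt n))$.*

*(c) The digraphs are strongly connected, their nonzero Laplacian eigenvalues have real parts at most $-\lambda_{\min}<0$, and $\alpha\le\lambda_{\min}/(64\gamma n^4)$.*

*Proof.* Take $d=\infty$, so that $K=n$. Case (a) follows from Lemma 3(ii). In case (b), $[\Phi_W(t+\tau,t)v]_1\le e^{-\lambda\tau}[v]_2\le\sqrt ne^{-\lambda\tau}[v]_1$, and likewise for $A$.

For (c) we prove a weak form of an expansion bound of Mehta and Schulman [12]. Let $L$ be the restriction of $-\overline W$ to $\mathbf 1^\perp$. The symmetric part of $L^{-1}$ is positive semidefinite, with trace at most $n/\lambda_{\min}$. For $v=-\overline W\mathbf 1_S$,
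$$0<w_S=v^\top L^{-1}v\le n|v|^2/\lambda_{\min}\le2nw_S^2/\lambda_{\min}.$$
The same holds for $A$, so (a) applies with $\eta=1$ and $B=2n/\lambda_{\min}$. ∎

The argument also covers the DT counterpart of (7), which is the DIGing iteration [5]:
$$x^{t+1}=P_tx^t-\alpha y^t,\qquad y^{t+1}=Q_ty^t+g^{t+1}-g^t. \tag{16}$$

**Corollary 2.** *Let Assumption 1 hold, and let $P_t,Q_t$ be doubly stochastic with diagonal entries at least $\frac12$. Suppose that, in each sequence, all products of $\tau$ consecutive matrices satisfy (1). Then Theorem 1 holds for (16) with $d=1$. Corollary 1(a) also holds, with windows of $B$ steps.*

*Proof.* Replace derivatives by forward differences, and integrals over $I_k$ by sums over $k\tau\le t<(k+1)\tau$. Lemma 1 replaces (4). Since $2P_t-I$ is doubly stochastic, the parallelogram law gives $\|P_tv-v\|_2^2\le[v]_2^2-[P_tv]_2^2$. Lemmas 2, 3, and 5 then follow as before.

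The descent step acquires the term $\frac12\gamma\alpha^2|\bar y|^2\le\frac\alpha{64}|\bar y|^2$. Inequality (11) still holds, because its coefficient $\frac\alpha3$ was weakened from $\frac\alpha2$. Inequality (14) acquires the term $\alpha^2|\bar y|^2$, which is summable by (12). The remaining steps are unchanged. ∎

For $p=1$, Lemma 2 requires no connectivity. This allows a stepsize that does not depend on $W$.

**Theorem 2.** *Consider the SVM costs, with minimizer $x^*$. Let the balanced network $A$ mix in time $\tau$, and let*
$$0<\alpha\le\frac1{4\kappa\gamma n\tau},\qquad\kappa=2+2R(1+\sqrt\gamma).$$
*Let $W$ be any balanced network. Then (7) converges to $[\mathbf 1\otimes x^*;0]$ from every admissible initial state if and only if $W$ has infinite flow.*

*Proof.* Throughout, $p=1$. We first bound the path length of $e$ for arbitrary $W$.

Since $\dot g_i=H_i(\dot e_i-\alpha\bar y)$, we have $\dot{\bar y}=-\alpha\bar H\bar y+r$ with $|r|\le\gamma\|\dot e\|$. The form of $H_i$ and (6) give
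$$\begin{aligned}\tfrac d{dt}|\bar y|&\le-\frac{\alpha h(\bar y)}{1+\sqrt\gamma}+\gamma\|\dot e\|,\\ \tfrac d{dt}|\Pi\bar y|&\le-2\alpha|\Pi\bar y|+\alpha Rh(\bar y)+\gamma\|\dot e\|,\\ \|\dot g\|&\le2\alpha|\Pi\bar y|+\alpha Rh(\bar y)+\gamma\|\dot e\|.\end{aligned}$$
The first two also hold almost everywhere on the set where the differentiated norm vanishes, since its derivative is zero there. For $\Psi=|\Pi\bar y|+2R(1+\sqrt\gamma)|\bar y|$, these inequalities combine to
$$\|\dot g\|+\dot\Psi\le\kappa\gamma\|\dot e\|. \tag{17}$$

On a finite interval $[s,t]$ put $\Lambda=\int\|\dot e\|$, $V=\int\|\dot g\|$, and $U=\alpha\int[y]$. By (17), $V\le\Psi(s)+\kappa\gamma\Lambda$. By (1), $\int_{s'}^\infty[\Phi_A(t',s')v]\,dt'\le\frac43\tau[v]$ for all $s'$ and $v$. Variation of constants therefore gives
$$U\le\tfrac43\alpha\tau\big([y(s)]+2V\big).$$
Apply Lemma 2 to $e$, and also to $e-e(s)$, which starts at zero and has the additional input $\overline Wx(s)$. This gives $\Lambda\le J(s)+nU$, where
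$$J(s)=n\min\Big\{[x(s)],\ \int_s^\infty\|\overline W(t')x(s)\|\,dt'\Big\}.$$
Substitute the bounds on $U$ and $V$. The coefficient of $\Lambda$ on the right is $\frac83n\alpha\tau\kappa\gamma\le\frac23$. Rearranging and letting $t\to\infty$,
$$\int_s^\infty\|\dot e\|\le3J(s)+4n\alpha\tau\big([y(s)]+2\Psi(s)\big). \tag{18}$$

*Sufficiency.* By (18) and the bounds on $V$ and $U$, the functions $\|\dot e\|$, $\|\dot g\|$, and $[y]$ are integrable. Thus $e$ and $g$ converge. Also $[y]\to0$, by variation of constants and dominated convergence.

Let $c=\lim\bar y$. Then $x_i(t)/t\to-\alpha c$ for each $i$. Convexity gives $g_i^\top x_i\ge f_i(x_i)-f_i(0)\ge-f_i(0)$. Dividing by $t$, averaging over $i$, and passing to the limit yields $-\alpha|c|^2\ge0$. Hence $y\to0$.

If $W$ has infinite flow, then Lemma 3(iii), the integrability of $[y]$, and dominated convergence give $[x]\to0$. By (8), $\nabla f(\bar x)\to0$. For $|z-x^*|\ge\varepsilon$, convexity gives
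$$|\nabla f(z)|\ge\varepsilon^{-1}\min_{|u|=\varepsilon}\big(f(x^*+u)-f^*\big)>0.$$
Therefore $\bar x\to x^*$.

*Necessity.* Suppose that $\int_0^\infty w_S<\infty$ for some cut $S$. Fix a unit vector $\xi$. By Lemma 4, the function $z\mapsto\sum_if_i(z+\mathbf 1_S(i)\xi)$ has a minimizer $z$. At a time $s$, prescribe $x_i(s)=z+\mathbf 1_S(i)\xi$ and $y(s)=0$. This state is admissible, so the solution through it is admissible at time zero.

Here $[y(s)]=\Psi(s)=0$ and $J(s)\le2\int_s^\infty w_S$. By (18), for all $t\ge s$,
$$[x(t)]\ge\frac{2|S|(n-|S|)}{n^2}-6\int_s^\infty w_S .$$
The right side is positive for large $s$, so this solution does not reach consensus. ∎

**Remark 2.** Theorem 2 allows the weights of $W$ to vanish asymptotically and the gaps between its transmissions to be unbounded. It also holds for $C^2$ costs with $\sigma I\preceq\nabla^2f_i\preceq\gamma I$, $\sigma>0$, on taking $\kappa=1+\gamma/\sigma$. In that case (17) holds with $\Psi=(\gamma/\sigma)|\bar y|$, and the costs can be made nonnegative by adding constants.

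## VI. Tightness: A Directed-Cycle Example

We now show that the order of (9) cannot be improved, even for a fixed strongly connected digraph. Take $m=1$, $f_i(x)=\frac\gamma2x^2$, and a constant $W=A$.

**Lemma 6.** *Suppose that $-\overline W$ has an eigenvalue $\lambda=a+\mathrm ib$ with $b>a>0$. If $\alpha\gamma>2a^2/(b-a)$, then (7) has unbounded admissible solutions, both with $y(0)=g(0)$ and with $y(0)=0$.*

*Proof.* Along the corresponding eigenvector, which has zero mean, (7) has the matrix
$$\begin{pmatrix}-\lambda&-\alpha\\-\gamma\lambda&-\lambda-\alpha\gamma\end{pmatrix}.$$
Its eigenvalues are $-\lambda-\frac{\alpha\gamma}2\pm\sqrt u$, where $u=\frac{\alpha^2\gamma^2}4+\alpha\gamma\lambda$. Put $c=a+\frac{\alpha\gamma}2$. One eigenvalue has positive real part exactly when $|\mathrm{Re}\sqrt u|>c$, that is, when
$$(\mathrm{Im}\,u)^2>4c^2(c^2-\mathrm{Re}\,u)=4c^2a^2.$$
This is equivalent to $\alpha\gamma(b-a)>2a^2$.

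Neither $[1;\gamma]$ nor $[1;0]$ is an eigenvector of this matrix, so both excite the unstable mode. The real or the imaginary part of the resulting complex solution is an unbounded real solution. ∎

**Theorem 3.** *Let $n\ge8$, $\tau>0$, and $16/\tau\le d\le\infty$. There is a fixed strongly connected network $W=A$ satisfying Assumption 2 on which (7) has an unbounded admissible solution for every $\alpha>320/(\gamma\tau K)$.*

*Proof.* Let $q=\min\{n,\lfloor2\sqrt{d\tau}\rfloor\}$, so that $q\ge\max\{8,K\}$, and let $\rho=2/\tau$. Give every ordered pair of distinct nodes the weight $\rho/n$. Add a directed cycle on $q$ of the nodes, with link weight $\rho/(2\sin^2(\pi/q))$.

Since $q\sin(\pi/q)\ge3$, the row sums are at most $\rho(1+q^2/18)\le q^2/(4\tau)\le d$. On zero-mean vectors, $\Phi_W(t+\tau,t)$ acts as $e^{-2}$ times a doubly stochastic matrix, so (1) holds.

A first Fourier vector of the cycle, extended by zero, is an eigenvector of $-\overline W$ with $a=2\rho$ and $b=\rho\cot(\pi/q)$. For $q\ge8$ we have $\cot(\pi/q)\ge0.3q$. Hence
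$$\frac{2a^2}{b-a}=\frac{8\rho}{\cot(\pi/q)-2}\le\frac{160\rho}q\le\frac{320}{\tau K},$$
and Lemma 6 applies. ∎

**Remark 3.** On the plain directed $n$-cycle with link weight $w$, we have $a=2w\sin^2(\pi/n)$ and $b=a\cot(\pi/n)$. For $n\ge8$, Lemma 6 gives divergence when
$$\alpha\gamma>\frac{2a}{\cot(\pi/n)-1},$$
and the right side is at most $12a/n\le240w/n^3$. Taking $w=\eta/B$ shows that Corollary 1(a) is tight up to a constant. For $w\le\frac12$ the same holds for (16) with $P_t=Q_t=I+\overline W$, since each eigenvalue $s$ of (7) becomes $1+s$.

Here $a$ equals both the algebraic connectivity and $|\mathrm{Re}\,\lambda_2|$. Thus Corollary 1(b) is tight up to a factor $O(\log n)$. Moreover, $\cot(\pi/n)>3$ for $n\ge10$, so the range $\alpha<|\mathrm{Re}\,\lambda_2|/\gamma$ of [2, Theorem 2] contains divergent stepsizes.

**Remark 4.** These examples occur within D-SVM. If one feature vanishes on all samples, the corresponding coordinate of $\omega$ decouples and has a quadratic cost of curvature $2$. For fixed $R$, $C$, $\mu$, and $\max_iN_i$, the order $1/(n\tau)$ in Theorem 2 is therefore optimal. In particular, no constant stepsize works for all pairs $W,A$ that merely have infinite flow.

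## VII. Conclusion and Future Research

For $n\ge8$ and $d\tau\ge16$, the largest stepsize that is safe for gradient tracking on all balanced dynamic networks with these parameters has order $1/(\gamma\tau\min\{n,\sqrt{d\tau}\})$. For D-SVM, a constant stepsize can be chosen from the data and the tracking network alone. Infinite flow of the classifier network is then necessary and sufficient for convergence.

We have not optimized the absolute constants or the power of $n$ in Corollary 1(c). It remains open whether the logarithm in Corollary 1(b) and the factor $\kappa$ in Theorem 2 are needed. Path-length bounds for delayed or unbalanced links are another direction for future work.

## References

[1] M. Doostmohammadian, A. Aghasi, T. Charalambous, and U. A. Khan, "Distributed support-vector-machine over dynamic balanced directed networks," arXiv:2104.00399, April 2021.

[2] M. Doostmohammadian, W. Jiang, M. Liaquat, A. Aghasi, and H. Zarrabi, "Discretized distributed optimization over dynamic digraphs," arXiv:2311.07939, 2023.

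[3] G. Carnevale, I. Notarnicola, L. Marconi, and G. Notarstefano, "Triggered gradient tracking for asynchronous distributed optimization," *Automatica*, vol. 147, 2023.

[4] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[5] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[6] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[7] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[8] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

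[9] B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems," arXiv:1802.01207, 2018.

[10] B. Touri and A. Nedić, "On ergodicity, infinite flow, and consensus in random models," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[11] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[12] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2020.
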